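# Tight Regret Bounds for Online Gradient Descent in the Random Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random order model of online optimization, an adversary selects $T$ losses, which reach the learner in uniformly random order. Suppose the losses are $G$-Lipschitz, $b$-smooth and possibly non-convex, their average is $\alpha$-strongly convex, and $\kappa=b/\alpha$. Garber, Korcia and Levy (2020) proved that Online Gradient Descent (OGD) with step sizes $1/(\alpha t)$ has poly-logarithmic regret with high probability. Their general bound multiplies $\log T$ by $\kappa^2$ and by the dimension. Later dimension-free bounds modify the algorithm and hold in expectation. We show that the unmodified algorithm has regret
$$O\Big(\tfrac{G^2}{\alpha}\big(\log T+\kappa\log\tfrac{2\kappa}{\delta}\big)\Big)$$
with probability $1-\delta$, in every dimension. The coefficient of $\log T$ can be taken arbitrarily close to the optimal value $G^2/(2\alpha)$. We also construct losses on which OGD has regret $\Omega\big(\frac{G^2}{\alpha}(\log T+\kappa\log\kappa)\big)$ under every order, for $\log^2T\le\kappa\le T^{1/3}$. Finally, for the horizons at which the bounds of Garber et al. are non-trivial, we prove regret $O\big(\frac{G^2}{\alpha}\log\frac T\delta\big)$, with no dependence on $\kappa$.

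## 1. Introduction

Online Gradient Descent (Zinkevich, 2003) is the basic algorithm of Online Convex Optimization. It stores one vector and evaluates one gradient per round. When every loss is $G$-Lipschitz and $\alpha$-strongly convex, the step sizes $1/(\alpha t)$ give regret at most $\frac{G^2}{2\alpha}(1+\log T)$ (Hazan et al., 2007).

In many tasks, such as linear regression, only the average loss is strongly convex. Garber et al. (2020) showed that this weaker property does not give logarithmic regret under adversarial order. With non-convex individual losses, OGD may even have linear regret. They introduced the random order model and proved that in it OGD has poly-logarithmic regret with high probability. Their proof divides time into blocks long enough to be strongly convex, and the regret is multiplied by the block length. For general losses this length is about $\kappa^2d$, where $d$ is the dimension, and the Hessians must be Lipschitz.

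The best subsequent bounds that we know of are due to Sherman et al. (2021), who removed the dimension using algorithmic stability. Their first method stores past losses and has expected regret $O(\frac{G^2}{\alpha}\log T)$. Their second uses linear memory and has expected regret $O(\frac{G^2}{\alpha}\kappa\log T)$. Both bounds omit additive terms polynomial in the problem parameters. Their stability analysis caps the step size at order $\alpha/b^2$. Under such a cap, gradient descent needs order $\kappa^2$ rounds to halve its distance to the minimizer of $\frac\alpha2w^2$. Moreover, without resampling, their stability bound covers only the first $T/(2\kappa)$ rounds.

Other work on random order assumes convex individual losses (Nagaraj et al., 2019; Sachs et al., 2022; Liu, 2026), studies optimization error over several passes (Ahn et al., 2020; Li, 2026), or builds new algorithms by reduction (Bernasconi et al., 2025; Sakaue & Yoshida, 2026). These results leave open whether OGD itself has dimension-free logarithmic regret for non-convex losses, and how its regret depends on $\kappa$.

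Our main contribution answers both questions. The expected regret of OGD exceeds the classical bound of Hazan et al. by at most an additive $O(\frac{G^2}{\alpha}\kappa\log 2\kappa)$, and the regret has an exponential upper tail. The algorithm stores no losses and needs no knowledge of $T$, $b$ or $\delta$. A matching lower bound shows that the term $\kappa\log\kappa$ is necessary for OGD, including its logarithm.

On the technical side, we track the Moreau envelope of the sum of the losses that have not yet arrived. The use of a Moreau envelope as a potential for projected stochastic gradient steps is due to Davis & Drusvyatskiy (2019), who bound stationarity for a fixed objective under independent sampling. Here both the objective and the envelope parameter change over time, so that the total change of the potential equals the regret. Our lower bound builds on the idea of recording the sample in the iterate (Koren et al., 2022; Schliserman et al., 2024; Vansover-Hager et al., 2025) and uses exponentially many well-separated directions, as in Feldman (2016).

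## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. Vectors and matrices are bold, and $x^{(j)}$ is the $j$th coordinate of $\mathbf x$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural. Throughout, $\mathcal K\subset\mathbb R^d$ is convex and compact with diameter $D>0$, and $\Pi_{\mathcal K}$ is the Euclidean projection onto it. All losses are differentiable on a neighborhood of $\mathcal K$.

**Definition 2.1.** A function $h$ is *$G$-Lipschitz* if $\|\nabla h\|\le G$ on $\mathcal K$. It is *$b$-smooth* if $\|\nabla h(\mathbf w)-\nabla h(\mathbf u)\|\le b\|\mathbf w-\mathbf u\|$ for all $\mathbf w,\mathbf u\in\mathcal K$.

**Definition 2.2.** A function $h$ has *curvature at least* $m\in\mathbb R$ if, for all $\mathbf w,\mathbf u\in\mathcal K$,
$$h(\mathbf w)-h(\mathbf u)\le\langle\nabla h(\mathbf w),\mathbf w-\mathbf u\rangle-\tfrac m2\|\mathbf w-\mathbf u\|^2.\tag{1}$$
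For $m>0$ this is *$m$-strong convexity*.

Adding (1) to its copy with $\mathbf w$ and $\mathbf u$ exchanged gives
$$\langle\nabla h(\mathbf w)-\nabla h(\mathbf u),\mathbf w-\mathbf u\rangle\ge m\|\mathbf w-\mathbf u\|^2.\tag{2}$$
If $h$ is $b$-smooth, then $-h$ has curvature at least $-b$.

## 3. Random Order Model

An adversary fixes losses $\ell_1,\dots,\ell_T$. In round $t$ the learner plays $\mathbf w_t\in\mathcal K$ and then receives a loss $f_t$.

**Assumption 3.1** (random order). We have $f_t=\ell_{\pi(t)}$, where $\pi$ is a uniformly random permutation of $[T]$.

Performance is measured by
$$\mathrm{regret}_T=\sum_{t=1}^Tf_t(\mathbf w_t)-\min_{\mathbf w\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf w).$$
In this paper OGD always means the iteration
$$\mathbf w_{t+1}=\Pi_{\mathcal K}\Big(\mathbf w_t-\frac1{\alpha t}\nabla f_t(\mathbf w_t)\Big),$$
started from a fixed $\mathbf w_1\in\mathcal K$. This is the algorithm in Theorem 3.6 of Garber et al. (2020).

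### 3.1. Sequences with a Strongly Convex Average

**Assumption 3.2** (cumulative strong convexity). Every $\ell_i$ is $G$-Lipschitz and $b$-smooth, and $\frac1T\sum_i\ell_i$ is $\alpha$-strongly convex. We set $\kappa=b/\alpha\ge1$.

Our main theorem needs nothing else. Garber et al. work with the following three classes.

**Definition 3.3** (structured losses).

1. *Quadratic losses:* each $\ell_i$ has a constant Hessian.
2. *Strongly convex functions of linear transformations (SCLT):* $\ell_i(\mathbf w)=g_i(\mathbf A_i\mathbf w)$, where each $g_i$ is $\beta$-strongly convex and $\frac\beta T\sum_i\mathbf A_i^\top\mathbf A_i\succeq\alpha\mathbf I$.
3. *Losses with Lipschitz Hessians:* each $\nabla^2\ell_i$ exists and is $C_1$-Lipschitz on $\mathcal K$.

**Main Results.** Table 1 compares our bounds with earlier ones.

*Table 1. Regret in units of $G^2/\alpha$. The bounds of Garber et al. carry a further factor $1+Db/G$. Those of Sherman et al. carry further additive terms.*

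| Source | Losses | Method | Guarantee | Regret |
|---|---|---|---|---|
| Garber et al. | quadratic | OGD | prob. $1-\delta$ | $\tilde O(\kappa^2\log\frac T\delta\log T)$ |
| Garber et al. | SCLT | OGD | prob. $1-\delta$ | $\tilde O(\kappa\log\frac T\delta\log T)$ |
| Garber et al. | Lipschitz Hessians | OGD | prob. $1-\delta$ | $\tilde O(\kappa^2(d+\log\frac T\delta)\log T)$ |
| Sherman et al. | smooth | linear memory | expectation | $O(\kappa\log T)$ |
| Sherman et al. | smooth | stores past losses | expectation | $O(\log T)$ |
| Theorem 3.4 | smooth | OGD | prob. $1-\delta$ | $O(\log T+\kappa\log\frac{2\kappa}\delta)$ |
| Theorem 3.5 | Definition 3.3, large $T$ | OGD | prob. $1-\delta$ | $O(\log\frac T\delta)$ |
| Theorem 3.6 | smooth, $\log^2T\le\kappa\le T^{1/3}$ | OGD | every order | $\Omega(\log T+\kappa\log\kappa)$ |

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, for every $\gamma\in(0,1]$ and $\delta\in(0,1)$, OGD satisfies with probability at least $1-\delta$*
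$$\mathrm{regret}_T\le\frac{G^2}{\alpha}\left[\frac{1+\gamma}2(1+\log T)+\frac\kappa2\log\kappa+3\kappa+\Big(4\kappa+\frac{36}\gamma\Big)\log\frac1\delta\right].$$
*Moreover,*
$$\mathbb E[\mathrm{regret}_T]\le\frac{G^2}{2\alpha}\big(1+\log T+\kappa\log\kappa+6\kappa\big).$$

For structured losses and long horizons, the terms containing $\kappa$ disappear.

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold, $\mathcal K$ has non-empty interior, and the losses belong to a class of Definition 3.3. Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and let*
$$L=\begin{cases}\kappa^2\log\frac{2dT}\delta&\text{for quadratic losses},\\[2pt] \kappa\log\frac{2dT}\delta&\text{for SCLT losses},\\[2pt] \kappa^2\Big[\log\frac{2dT}\delta+d\log\big(1+\frac{24C_1D}{\gamma\alpha}\big)\Big]&\text{for Lipschitz Hessians}.\end{cases}$$
*If $T\ge1152L/\gamma^2$, then OGD satisfies with probability at least $1-\delta$*
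$$\mathrm{regret}_T\le\frac{G^2}\alpha\left[\frac{1+\gamma}2(1+\log T)+\frac{18}\gamma\log\frac2\delta\right].$$

For $\gamma=1$, the quantity $L$ is essentially the block length of Garber et al., whose bounds are at least of order $\frac{G^2}\alpha L\log T$. Since (2) gives $D\le2G/\alpha$, every algorithm has regret at most $2TG^2/\alpha$. Thus, up to constants, the horizon condition holds whenever their bounds are non-trivial.

The next theorem shows that without a horizon condition, the additive term in Theorem 3.4 is necessary.

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$ and $\kappa\ge1$ satisfy*
$$\Lambda:=\min\{\kappa/\log T,\;T/\kappa^2\}\ge C.$$
*Then there are $C^\infty$ losses on a ball of dimension $O(T\log\kappa)$ that satisfy Assumption 3.2 with $\alpha=1$, $b=\kappa$ and $G\le C$, such that OGD started at the center has, under every order,*
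$$\mathrm{regret}_T\ge\tfrac12\log T+c\,\kappa\log\Lambda.$$

If $\log^2T\le\kappa\le T^{1/3}$, then $\Lambda\ge\sqrt\kappa$. In this range, for large $T$, the worst-case regret of OGD over all dimensions is therefore
$$\Theta\Big(\frac{G^2}\alpha\big(\log T+\kappa\log\kappa\big)\Big).$$
This holds in expectation and at every confidence level $1-\delta$ with $\delta\ge\kappa^{-O(1)}$. We do not know whether the term $\kappa\log(1/\delta)$ is tight for smaller $\delta$.

Theorem 3.6 concerns OGD only. The leading term $\frac{G^2}{2\alpha}\log T$, however, cannot be improved by any algorithm. This follows from a standard estimation argument, recalled in Appendix A.5.

## 4. Proofs: Main Ideas and Techniques

This section outlines the arguments. Appendix A contains the complete proofs. We take $G=\alpha=1$ here.

### 4.1. Proof sketch for the upper bounds

Let $R_t=\sum_{j\ge t}f_j$ be the sum of the unseen losses. Given the past, $\nabla f_t$ is an unbiased estimate of $\nabla R_t/(T-t+1)$. We therefore measure progress on $R_t$, through the potential
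$$\Phi_t=\sum_{j<t}f_j(\mathbf w_j)+\min_{\mathbf u\in\mathcal K}\Big\{R_t(\mathbf u)+\frac{\lambda_t}2\|\mathbf u-\mathbf w_t\|^2\Big\}.\tag{3}$$
If $\lambda_1=0$, then $\Phi_{T+1}-\Phi_1$ is exactly the regret.

Write $\lambda_{t+1}=ta_t$. Round $t$ increases the potential by at most $a_t/(2t)$ plus a random term. For suitable weights $a_t$, this term has a negative mean that is large enough to absorb its fluctuations.

The function $R_t$ has curvature at least $T-\kappa(t-1)$. It is thus strongly convex until about round $T/\kappa$, and during this period $a_t$ can grow from about $1$ to about $\kappa$. From then on, $a_t\approx\kappa$ compensates for any negative curvature. The total cost is about
$$\frac12\log T+\frac\kappa2\sum_{T/\kappa\le t\le T}\frac1t\approx\frac12\log T+\frac\kappa2\log\kappa.$$
For Theorem 3.5, matrix concentration gives a better curvature bound, and a constant $a_t$ suffices.

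### 4.2. Proof sketch for the lower bound

The sum above suggests that each time scale between $T/\kappa$ and $T$ should cost order $\kappa$. We realize this with one block of coordinates per scale.

A common block stores the normalized indicator of the set of seen losses. After round $N$, a tiny gradient writes a codeword for this set into the block of scale $N$. The unseen losses have curvature about $-\kappa N/T$ along that codeword, so they amplify it and hold it in place.

Once the codeword is large, a smooth counter raises the value of every unseen loss by order $\kappa/T$. The first $N$ losses are lowered to compensate, so the average loss is unchanged. The counter has zero gradient at every point that OGD visits, so OGD does not react to the increase.

In this example, a single transposition of the order can move the final iterate by $T^{-1/2}$. Hence the $O(1/t)$ stability that underlies the analysis of Sherman et al. fails for OGD.

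## A. Analysis

### A.1. The potential inequality

Replace $\ell_i$ by $\mathbf w\mapsto\frac\alpha{G^2}\ell_i(\frac G\alpha\mathbf w)$ and $\mathcal K$ by $\frac\alpha G\mathcal K$. This maps OGD to OGD, multiplies the regret by $\alpha/G^2$, and preserves $\kappa$ and $C_1D/\alpha$. In Sections A.1–A.3 we may therefore assume $G=\alpha=1$ and $b=\kappa$.

For $t\in[T]$, let
$$n_t=T-t+1,\qquad p_t=\frac{t-1}{n_t},\qquad R_t=\sum_{j=t}^Tf_j,$$
and let $R_{T+1}=0$. We write $\mathbb E_t$ for expectation conditional on $\pi(1),\dots,\pi(t-1)$. These indices determine $\mathbf w_t$ and $R_t$.

**Lemma A.1.** *Fix numbers $a_1,\dots,a_T\ge1$, $m_1,\dots,m_T\in\mathbb R$ and $B>0$. Put $\lambda_1=0$ and $\lambda_{t+1}=ta_t$. Suppose that, for all $t\in[T]$,*
$$s_t:=\frac{(a_t-1)\lambda_t+(a_t-\frac12)m_t}{n_t}-\frac{\lambda_{t+1}-\lambda_t}2\ \ge\ \frac{(1+a_t)^2}{2B}.\tag{4}$$
*Let $\mathcal E_t$ be the event that $R_t$ has curvature at least $m_t$, and let $\mathcal E=\bigcap_t\mathcal E_t$. Then*
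$$\mathbb E\left[\mathbb 1_{\mathcal E}\exp\left(\frac1B\Big(\mathrm{regret}_T-\sum_{t=1}^T\frac{a_t}{2t}\Big)\right)\right]\le1.$$

*Proof.* Define $\Phi_t$ by (3). Then $\Phi_1=\min_{\mathcal K}R_1$ and $\Phi_{T+1}=\sum_tf_t(\mathbf w_t)$, so $\Phi_{T+1}-\Phi_1=\mathrm{regret}_T$.

Let $\mathbf u_t$ be a minimizer in (3), chosen as a function of $\pi(1),\dots,\pi(t-1)$. Put $\mathbf v_t=\mathbf w_t-\mathbf u_t$. Since the projection is non-expansive,
$$\|\mathbf w_{t+1}-\mathbf u_t\|^2\le\|\mathbf v_t\|^2-\frac2t\langle\nabla f_t(\mathbf w_t),\mathbf v_t\rangle+\frac1{t^2}.$$
Using $\mathbf u_t$ as a candidate in the minimum that defines $\Phi_{t+1}$, and $R_{t+1}=R_t-f_t$, we obtain
$$Y_t:=\Phi_{t+1}-\Phi_t-\frac{a_t}{2t}\le X_t+\frac{\lambda_{t+1}-\lambda_t}2\|\mathbf v_t\|^2,\tag{5}$$
where
$$X_t=f_t(\mathbf w_t)-f_t(\mathbf u_t)-a_t\langle\nabla f_t(\mathbf w_t),\mathbf v_t\rangle.$$

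The event $\mathcal E_t$ is determined by $\pi(1),\dots,\pi(t-1)$. Suppose it holds. First-order optimality of $\mathbf u_t$ in the feasible direction $\mathbf v_t$ gives $\langle\nabla R_t(\mathbf u_t),\mathbf v_t\rangle\ge\lambda_t\|\mathbf v_t\|^2$. By (2),
$$\langle\nabla R_t(\mathbf w_t),\mathbf v_t\rangle\ge(\lambda_t+m_t)\|\mathbf v_t\|^2.\tag{6}$$
Conditionally on the past, $f_t$ is uniform over the $n_t$ summands of $R_t$. Hence
$$\begin{aligned}n_t\,\mathbb E_t[X_t]&=R_t(\mathbf w_t)-R_t(\mathbf u_t)-a_t\langle\nabla R_t(\mathbf w_t),\mathbf v_t\rangle\\&\underset{(a)}\le-(a_t-1)\langle\nabla R_t(\mathbf w_t),\mathbf v_t\rangle-\frac{m_t}2\|\mathbf v_t\|^2\\&\underset{(b)}\le-\Big[(a_t-1)\lambda_t+\big(a_t-\tfrac12\big)m_t\Big]\|\mathbf v_t\|^2,\end{aligned}$$
where (a) uses (1), and (b) uses (6) and $a_t\ge1$. The right side of (5) therefore has conditional mean at most $-s_t\|\mathbf v_t\|^2$.

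The Lipschitz bound gives $|X_t|\le(1+a_t)\|\mathbf v_t\|$. By Hoeffding's lemma and (4), on $\mathcal E_t$ we have
$$\mathbb E_t\big[e^{Y_t/B}\big]\le\exp\left(\Big(-\frac{s_t}B+\frac{(1+a_t)^2}{2B^2}\Big)\|\mathbf v_t\|^2\right)\le1.$$
Thus $\prod_{j\le t}\mathbb 1_{\mathcal E_j}e^{Y_j/B}$ is a supermartingale with initial value $1$. Taking its expectation at $t=T$ proves the lemma. $\square$

### A.2. Proof of Theorem 3.4

Since $R_t=\sum_i\ell_i-\sum_{j<t}f_j$, it always has curvature at least $T-\kappa(t-1)$. We take $m_t=n_t-\kappa(t-1)$, so that $\mathcal E$ holds surely. For $t\ge0$, set
$$a_t=1+z_t,\qquad z_t=\gamma+\kappa\min\big\{1,\sqrt{t/\tau}\big\},\qquad\tau=\frac T{24\kappa}.$$
Then $\lambda_t=(t-1)a_{t-1}$ and $\lambda_{t+1}-\lambda_t=a_t+(t-1)(z_t-z_{t-1})$. Substituting into the definition of $s_t$ gives
$$s_t=\frac{z_t-(t-1)(z_t-z_{t-1})}2+p_t\Big[z_t(1+z_{t-1})-\kappa\big(z_t+\tfrac12\big)\Big].\tag{7}$$

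For $t\ge2$ we have
$$z_{t-1}\le z_t\le\sqrt{\tfrac t{t-1}}\,z_{t-1}\le\Big(1+\tfrac1{2(t-1)}\Big)z_{t-1}.$$
So the first term of (7) is at least $z_t/4$. This is also true for $t=1$. For the second term we distinguish two cases.

*Case $t-1\ge\tau$.* Here $z_t=z_{t-1}\ge\kappa$, and the bracket in (7) is non-negative.

*Case $t-1<\tau$.* Put $v=(t-1)/\tau$. Then $v\le\min\{1,z_t\}$. Since $n_t\ge T/2$, we also have $\kappa p_t\le v/12$. Therefore
$$\kappa p_t\big(z_t+\tfrac12\big)\le\frac{z_t}{12}+\frac{z_t}{24}=\frac{z_t}8.$$

In both cases $s_t\ge z_t/8$. As $\gamma\le z_t\le1+\kappa$,
$$\frac{(1+a_t)^2}{2s_t}\le\frac{4(2+z_t)^2}{z_t}=4z_t+16+\frac{16}{z_t}\le4\kappa+\frac{36}\gamma=:B.$$
So (4) holds.

The function $v\mapsto\min\{1,\sqrt{v/\tau}\}/v$ is decreasing, and its integral over $(0,T]$ equals $2+\log(24\kappa)\le6+\log\kappa$. Consequently,
$$\sum_{t=1}^T\frac{a_t}{2t}\le\frac{1+\gamma}2(1+\log T)+\frac\kappa2(\log\kappa+6).\tag{8}$$
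Lemma A.1 and Markov's inequality give the high-probability bound. Lemma A.1 and Jensen's inequality bound the expected regret by the right side of (8). Since OGD does not depend on $\gamma$, we may let $\gamma\to0$. $\square$

### A.3. Proof of Theorem 3.5

As in the SCLT analysis of Garber et al., we use the matrix Chernoff bound of Tropp (2011, Theorem 2.2), in the following form. Draw $n$ matrices without replacement from a finite family of positive semidefinite $d\times d$ matrices of norm at most $M$. Let $\mu$ be $n$ times the smallest eigenvalue of the family's average. Then, for $\theta\in[0,1)$, the smallest eigenvalue of the sampled sum is at most $(1-\theta)\mu$ with probability at most $d\,e^{-\theta^2\mu/(2M)}$.

**Lemma A.2.** *Let $\nu\ge0$, and let symmetric matrices $\mathbf M_1,\dots,\mathbf M_T$ satisfy $-\nu\mathbf I\preceq\mathbf M_i\preceq\kappa\mathbf I$ and $\frac1T\sum_i\mathbf M_i\succeq\mathbf I$. For every $\epsilon>0$,*
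$$\Pr\Big[\exists t:\ \lambda_{\min}\Big(\sum_{j\ge t}\mathbf M_{\pi(j)}\Big)<n_t-\epsilon T\Big]\le dT\exp\Big(-\frac{\epsilon^2T}{2(1+\nu)(\kappa+\nu)}\Big).$$

*Proof.* Fix $t$ and consider the matrices $\mathbf M_i+\nu\mathbf I$. For these, $M=\kappa+\nu$ and $\mu\ge\mu_0:=(1+\nu)n_t$. With $\theta=\epsilon T/\mu_0$, the event for this $t$ says that the smallest eigenvalue of the sampled sum is less than $(1-\theta)\mu_0$. This is impossible if $\theta\ge1$. Otherwise the Chernoff bound applies, and $\theta^2\mu\ge\epsilon^2T^2/\mu_0\ge\epsilon^2T/(1+\nu)$. A union bound over $t$ completes the proof. $\square$

Take $m_t=n_t-\gamma T/6$ and $\epsilon=\gamma/12$. We claim that $\Pr[\mathcal E]\ge1-\delta/2$ for each class. The matrix hypotheses of Lemma A.2 follow in each case from Assumption 3.2 and Definition 3.3, because $\mathcal K$ has non-empty interior.

*Quadratic losses.* Apply Lemma A.2 to the Hessians with $\nu=\kappa$. The failure probability is at most $dT\exp(-\gamma^2T/(1152\kappa^2))\le\delta/2$.

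*SCLT losses.* Let $\mathbf M_i=\beta\mathbf A_i^\top\mathbf A_i$. The function $\ell_i(\mathbf w)-\frac12\mathbf w^\top\mathbf M_i\mathbf w$ is convex. Hence $\mathbf 0\preceq\mathbf M_i\preceq\kappa\mathbf I$, and $R_t$ has curvature at least $\lambda_{\min}(\sum_{j\ge t}\mathbf M_{\pi(j)})$. With $\nu=0$, the failure probability is at most $dT\exp(-\gamma^2T/(288\kappa))\le\delta/2$.

*Lipschitz Hessians.* Choose an $(\epsilon/C_1)$-net $\mathcal N\subset\mathcal K$ with $|\mathcal N|\le(1+2C_1D/\epsilon)^d$. Apply Lemma A.2 with $\nu=\kappa$ to the Hessians at each net point. The total failure probability is at most $|\mathcal N|\,dT\exp(-\gamma^2T/(1152\kappa^2))\le\delta/2$. Moving from any point to its nearest net point changes $\nabla^2R_t$ by at most $\epsilon T$ in norm. So, outside the failure event, $\nabla^2R_t\succeq(n_t-2\epsilon T)\mathbf I=m_t\mathbf I$ on $\mathcal K$.

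Now take $a_t=1+\gamma$ for all $t$. Using $T/n_t=1+p_t$, we get
$$s_t=\frac\gamma2+\gamma(1+\gamma)p_t-\Big(\gamma+\frac12\Big)\frac\gamma6(1+p_t)\ge\frac\gamma2+\gamma p_t-\frac\gamma4(1+p_t)\ge\frac\gamma4.$$
Since $1+a_t\le3$, condition (4) holds with $B=18/\gamma$. By Lemma A.1 and Markov's inequality, the probability that $\mathcal E$ holds and the stated regret bound fails is at most $\delta/2$. $\square$

### A.4. Proof of Theorem 3.6

Fix a $C^\infty$ function $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Its derivative vanishes outside $(0,1)$. In this section, the constants in $O(\cdot)$ depend only on $\sigma$.

**Scales.** Let $\kappa_0=\kappa/C_0$, where $C_0\ge1$ is an absolute constant fixed after Lemma A.4. Define
$$N_1=\Big\lceil\max\Big\{\kappa_0^2,\frac{32T\log T}{\kappa_0}\Big\}\Big\rceil,\qquad J=\Big\lfloor\log_{32}\frac T{N_1}\Big\rfloor,$$
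and, for $k\in[J]$,
$$N_k=32^{k-1}N_1,\qquad r_k=N_k^{-1/2},\qquad\mu_k=\frac{\kappa_0N_k}T.$$
We have $\Lambda/(64C_0)\le T/N_1\le\kappa$. If the constant $C$ of the theorem is large enough, then $8\le\kappa_0\le T$ and $\frac18\log\Lambda\le J\le\log\kappa$. It follows that
$$64\le N_k\le T/32,\qquad32\log T\le\mu_k\le N_k,\qquad\kappa_0\sum_kr_k\le2.\tag{9}$$

A point is written $\mathbf w=(\mathbf x,\mathbf y_1,\dots,\mathbf y_J)$, with $\mathbf x\in\mathbb R^T$ and $\mathbf y_k\in\mathbb R^{6T}$. The domain $\mathcal K$ is the ball of radius $2$ about the origin. For non-empty $S\subseteq[T]$, let $\mathbf x_S$ be the indicator vector of $S$ divided by $|S|$, and let $\mathbf x_\emptyset=\mathbf 0$. Distinct sets give points at distance at least $1/T$.

**Lemma A.3** (counter). *For each $k$ there is a $C^\infty$ function $E_k:\mathbb R^T\to[0,1]$ such that:*

1. *$E_k$ is locally constant outside the shell $\{\frac18\le N_k\|\mathbf x\|^2\le2\}$;*
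2. *$\|\nabla E_k\|=O(1/r_k)$ and $\|\nabla^2E_k\|=O(1/r_k^2)$;*
3. *$\nabla E_k(\mathbf x_S)=\mathbf 0$ for every non-empty $S$;*
4. *$E_k(\mathbf x_S)=0$ if $1\le|S|\le2N_k$, and $E_k(\mathbf x_S)=1$ if $|S|\ge4N_k$.*

*Proof.* Write $N=N_k$, and let
$$q(\mathbf x)=N\|\mathbf x\|^2,\qquad U(\mathbf x)=\frac1{2N}\sum_{j=1}^T\sigma\big(8Nx^{(j)}\big).$$
Put $P=\sigma(2-q)$, $Q=\sigma(2-8q)$ and $H=\sigma(U-1)$, and define
$$E_k=1-(1-Q)(1-PH).$$
Then $E_k=1$ where $q\le1/8$, and $E_k=0$ where $q\ge2$. This proves the first property.

On the shell, $\|\mathbf x\|=O(N^{-1/2})$. Since $|\sigma'(v)|=O(|v|)$, the gradients of $q$ and $U$ have norm $O(N\|\mathbf x\|)=O(\sqrt N)$ there. Their Hessians are diagonal with entries $O(N)$. The chain and product rules give the second property.

At $\mathbf x_S$ we have $q=N/|S|$. If $|S|\le8N$, then each $8Nx_S^{(j)}$ is either $0$ or at least $1$. Hence $U=|S|/(2N)$ and $\nabla U=\nabla H=\mathbf 0$. There are four ranges.

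- If $1\le|S|\le2N$, then $Q$ and $H$ vanish together with their gradients. So $E_k=0$ and $\nabla E_k=\mathbf 0$.
- If $2N\le|S|\le4N$, then $\nabla P=\nabla Q=\nabla H=\mathbf 0$. So $\nabla E_k=\mathbf 0$.
- If $4N\le|S|\le8N$, then $1-PH$ vanishes together with its gradient.
- If $|S|\ge8N$, then $1-Q$ vanishes together with its gradient.

In the last two ranges, $E_k=1$ and $\nabla E_k=\mathbf 0$. $\square$

**Codewords.** Choose unit vectors $\mathbf c_S\in\mathbb R^{6T}$, one for each $S\subseteq[T]$, with pairwise inner products at most $1/2$. They can be chosen greedily from $\{\pm(6T)^{-1/2}\}^{6T}$, because by Hoeffding's inequality each choice excludes at most a fraction $e^{-3T/4}<2^{-T}$ of the cube. For $\mathbf y\ne\mathbf 0$, let
$$\omega_S(\mathbf y)=\sigma\Big(20\frac{\langle\mathbf y,\mathbf c_S\rangle}{\|\mathbf y\|}-18\Big).$$
This function equals $1$ near every positive multiple of $\mathbf c_S$. Since $0.9>\cos30^\circ$, the functions $\omega_S$ have disjoint supports in $\mathbb R^{6T}\setminus\{\mathbf 0\}$.

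**Radial profiles.** Let $\varepsilon=1/(2T^3)$ and
$$\chi_k(\rho)=\sigma\Big(\frac{2\rho}{r_k}-1\Big),\qquad\psi_k(\rho)=\int_0^\rho v\,\sigma\Big(\frac{2v}\varepsilon-1\Big)\sigma\Big(2-\frac v{2r_k}\Big)\,dv.$$
Both vanish near $0$. For $\rho\ge r_k$ we have $\chi_k(\rho)=1$ and $\chi_k'(\rho)=0$. Also, $\psi_k'(\rho)=\rho$ on $[\varepsilon,2r_k]$ and $\psi_k'(\rho)=0$ for $\rho\ge4r_k$. For all $\rho\ge0$,
$$0\le\psi_k'(\rho)\le\rho,\qquad0\le\psi_k(\rho)\le\min\{\rho^2/2,\,8r_k^2\},\qquad|\psi_k''(\rho)|=O(1).\tag{10}$$

**The losses.** Let $\xi_i(S)=|S|/T-\mathbb 1\{i\in S\}\in[-1,1]$, and set
$$W_{ik}(\mathbf y)=\sum_{|S|=N_k}\xi_i(S)\,\omega_S(\mathbf y),\qquad\mathbf V_{ik}(\mathbf x)=\sum_{|S|=N_k}\xi_i(S)\,\sigma\big(1-9T^2\|\mathbf x-\mathbf x_S\|^2\big)\,\mathbf c_S.$$
Define
$$\begin{aligned}\ell_i(\mathbf w)={}&\frac12\|\mathbf w\|^2-x^{(i)}-\frac1{T^2}\sum_{k=1}^J\langle\mathbf V_{ik}(\mathbf x),\mathbf y_k\rangle\\&+\kappa_0\sum_{k=1}^JW_{ik}(\mathbf y_k)\Big[16r_k^2E_k(\mathbf x)\chi_k(\|\mathbf y_k\|)-\psi_k(\|\mathbf y_k\|)\Big].\end{aligned}\tag{11}$$
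The $k$th bracket vanishes near $\mathbf y_k=\mathbf 0$, and we take the corresponding summand to be zero there. Thus $\ell_i$ is $C^\infty$.

Since $\sum_i\xi_i(S)=0$, the average loss is $\frac12\|\mathbf w\|^2-\frac1T\sum_ix^{(i)}$. It is $1$-strongly convex and vanishes at the origin. In particular, the regret is at least the learner's total loss.

**Lemma A.4.** *On $\mathcal K$ we have $\|\nabla\ell_i\|=O(1)$ and $\|\nabla^2\ell_i\|=O(\kappa_0)$.*

*Proof.* The claim is clear for $\frac12\|\mathbf w\|^2-x^{(i)}$.

The bump functions in the $\mathbf V_{ik}$ are supported on closed balls of radius $1/(3T)$, which are disjoint over all $k$ and $S$. Their first and second derivatives are $O(T)$ and $O(T^2)$. As $\|\mathbf y_k\|\le2$, the term containing them has gradient and Hessian $O(1)$.

By disjointness of supports, $\|\nabla^jW_{ik}(\mathbf y)\|=O(\|\mathbf y\|^{-j})$ for $j=0,1,2$. Write $\rho=\|\mathbf y_k\|$. By (10), the function $W_{ik}\psi_k$ has gradient $O(\psi_k/\rho+\psi_k')=O(r_k)$ and Hessian $O(\psi_k/\rho^2+\psi_k'/\rho+|\psi_k''|)=O(1)$.

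Since $\chi_k$ vanishes for $\rho\le r_k/2$, the $j$th derivative of $W_{ik}\chi_k$ is $O(r_k^{-j})$ for $j=0,1,2$. By Lemma A.3 the same holds for $E_k$. Hence the $k$th summand of the last sum in (11), before multiplication by $\kappa_0$, has gradient $O(r_k)$ and Hessian $O(1)$.

The gradient bound now follows from (9). For the Hessian, note that the shells of Lemma A.3 are disjoint, because $N_{k+1}=32N_k$. Near any point, all but at most one of the summands therefore depend only on their own block $\mathbf y_k$. Their Hessians form a block-diagonal matrix of norm $O(1)$, and the remaining summand adds $O(1)$. $\square$

We fix $C_0$ to be at least the constant in this Hessian bound. Then every $\ell_i$ is $\kappa$-smooth, and Assumption 3.2 holds.

**The trajectory.** For each $k$, define scalars by $\rho_{t,k}=0$ for $t\le N_k+1$, and
$$\rho_{N_k+2,k}=\frac{N_k}{(N_k+1)T^3},\qquad\rho_{t+1,k}=\Big(1-\frac1t\Big)\rho_{t,k}+\frac{\mu_k}t\psi_k'(\rho_{t,k})\quad(t\ge N_k+2).\tag{12}$$

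**Lemma A.5.** *We have $\varepsilon\le\rho_{t,k}\le8r_k$ for $t\ge N_k+2$, and $\rho_{t,k}\ge r_k$ for $t\ge2N_k+2$.*

*Proof.* Drop the index $k$. Initially $\varepsilon\le\rho_{N+2}\le r$. If $\rho_t\le4r$, then $\rho_{t+1}\le(1+\mu/t)\rho_t\le8r$ by (9). If $\rho_t>4r$, then $\rho_{t+1}<\rho_t$. This gives the upper bound.

If $\rho_t\in[\varepsilon,2r]$, then $\rho_{t+1}=(1+\frac{\mu-1}t)\rho_t\ge\rho_t$. If $\rho_t>2r$, then $\rho_{t+1}\ge\rho_t/2>r$. So the sequence stays at least $\varepsilon$, and once it reaches $r$ it stays at least $r$.

Suppose $\rho_{2N+2}<r$. Then each of the $N$ steps $t=N+2,\dots,2N+1$ multiplies $\rho_t$ by at least $1+\frac{\mu-1}{2N+1}\ge1+\frac\mu{4N}\ge e^{\mu/(8N)}$. By (9), $\rho_{2N+2}\ge\varepsilon e^{\mu/8}\ge T/2>r$, a contradiction. $\square$

Fix any permutation $\pi$. Let $S_t=\{\pi(1),\dots,\pi(t-1)\}$, and let $I_k=S_{N_k+1}$ be the set of the first $N_k$ indices.

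**Lemma A.6.** *For all $t\in[T]$, the iterates of OGD started at the origin are*
$$\mathbf w_t=\big(\mathbf x_{S_t},\ \rho_{t,1}\mathbf c_{I_1},\ \dots,\ \rho_{t,J}\mathbf c_{I_J}\big).$$

*Proof.* The claim holds for $t=1$. Assume it for $t$, and let $i=\pi(t)\notin S_t$. We compute the gradient of (11) at $\mathbf w_t$.

The Jacobian of $\mathbf V_{ik}$ vanishes at $\mathbf x_{S_t}$, because this point is either the center of a given bump or outside its support. Moreover, $\mathbf V_{ik}(\mathbf x_{S_t})$ equals $\frac{N_k}T\mathbf c_{I_k}$ if $t=N_k+1$, and is zero otherwise. So the only contribution of this term is $-N_kT^{-3}\mathbf c_{I_k}$, in block $\mathbf y_k$ and round $N_k+1$.

Now consider the $k$th summand of the last sum. If $t\le N_k+1$, then $\mathbf y_k=\mathbf 0$, and the summand vanishes near $\mathbf w_t$.

If $t\ge N_k+2$, then $\mathbf y_k$ is a positive multiple of $\mathbf c_{I_k}$, and $i\notin I_k$. Hence $W_{ik}=N_k/T$ near $\mathbf y_k$. The product $E_k\chi_k$ has zero gradient at $\mathbf w_t$. Indeed, $\nabla E_k=\mathbf 0$ by Lemma A.3. For $t\le2N_k+1$ we have $E_k=0$ by the same lemma, and for $t\ge2N_k+2$ we have $\chi_k'=0$ by Lemma A.5. Including the factor $\kappa_0$, the summand therefore contributes only $-\mu_k\psi_k'(\rho_{t,k})\mathbf c_{I_k}$, in block $\mathbf y_k$.

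A gradient step of size $1/t$ thus updates the $\mathbf y$-blocks according to (12). It sends the $\mathbf x$-block to $(1-\frac1t)\mathbf x_{S_t}+\frac1t\mathbf x_{\{i\}}=\mathbf x_{S_{t+1}}$. By Lemma A.5 and (9), the resulting point has squared norm at most $1+64\sum_kr_k^2\le3$. The projection leaves it unchanged. $\square$

**The regret.** We evaluate (11) along this trajectory. Since $\pi(t)\notin S_t$, the term $x^{(\pi(t))}$ is zero. The terms $\langle\mathbf V_{ik}(\mathbf x),\mathbf y_k\rangle$ are also zero, because $\mathbf y_k=\mathbf 0$ in the only round in which $\mathbf V_{ik}\ne\mathbf 0$. The quadratic term contributes at least
$$\sum_{t=2}^T\frac12\|\mathbf x_{S_t}\|^2=\sum_{t=2}^T\frac1{2(t-1)}\ge\frac12\log T.$$

Scale $k$ contributes $0$ in rounds $t\le N_k+1$, and $\mu_k[16r_k^2E_k\chi_k-\psi_k]$ afterwards. Since $\mu_kr_k^2=\kappa_0/T$, the bounds (10) show that this is at least $-8\kappa_0/T$ in every round. For $t>4N_k$ we have $E_k=\chi_k=1$, and the contribution is at least $8\kappa_0/T$. As $4N_k\le T/8$, scale $k$ contributes at least $7\kappa_0-\kappa_0=6\kappa_0$ in total. Hence, for every $\pi$,
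$$\mathrm{regret}_T\ge\frac12\log T+6\kappa_0J\ge\frac12\log T+\frac3{4C_0}\,\kappa\log\Lambda.\qquad\square$$

Lemmas A.5 and A.6 also give the instability mentioned in Section 4.2. Distinct codewords are at distance at least $1$, so any transposition that changes $I_J$ moves $\mathbf w_T$ by at least $r_J\ge T^{-1/2}$.

### A.5. Optimality of the leading constant

A lower bound of order $\frac{G^2}\alpha\log T$ for independent losses is known (Hazan & Kale, 2014). The following standard computation gives the constant.

Fix $r\in(0,1)$ and $\mathcal K=[-r,r]$. Draw $\theta$ from the density $\frac{15}{16r}(1-\theta^2/r^2)^2$ on $\mathcal K$, whose Fisher information is $10/r^2$. Given $\theta$, draw independent signs $\zeta_i$ with mean $\theta$, and let $\ell_i(w)=\frac12w^2-\zeta_iw$. Then $\alpha=b=1$ and $G=1+r$. A random permutation does not change the law of this sequence.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes mean squared error of any estimator from below by the reciprocal of the sum of the prior's Fisher information and the sample's average Fisher information. Each sign has Fisher information at most $1/(1-r^2)$. Comparing with the fixed decision $\theta$, every algorithm therefore satisfies
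$$\mathbb E[\mathrm{regret}_T]\ge\frac12\sum_{t=1}^T\mathbb E(w_t-\theta)^2\ge\frac12\sum_{t=1}^T\Big(\frac{t-1}{1-r^2}+\frac{10}{r^2}\Big)^{-1}\ge\frac{1-r}{1+r}\cdot\frac{G^2}{2\alpha}\log T-C_r,$$
where $C_r$ depends only on $r$. By averaging, some fixed collection of losses satisfies the same bound. Since $r$ can be arbitrarily small, the coefficient $G^2/(2\alpha)$ in Theorem 3.4 is optimal.
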